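# Sharp Sparsity Bounds for Windows of Finite Gabor Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many nonzero entries a window in $\mathbf C^L$ needs for a prescribed set of at most $N$ of its time-frequency shifts, at most $b$ at each time shift, to be linearly independent. Assume $2\le b\le N\le\Delta L$ with $\Delta<1$ fixed, and let $R=\log L/\log(L/N)$. For prime $L$, we show that the worst case has order $b+R$. If only the number of frequencies at each time shift is prescribed, and the frequencies may be chosen, then for every $L$ the worst case has order $b(1+\log R/\log b)$. For $b=2$ and $N=\lfloor\Delta L\rfloor$ these orders are $\log L$ and $\log\log L$. The bounds of Pfander and Walnut placed both quantities between $3$ and $N/2+1$ for large prime $L$.**

## I. Introduction

### A. Operator Sampling

A time-varying channel can be modeled by a Hilbert-Schmidt operator

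$$Hf(x)=\iint\eta_H(t,\nu)\,e^{2\pi i\nu(x-t)}f(x-t)\,d\nu\,dt .$$

The operators whose *spreading function* $\eta_H$ is supported in $S$ form the space $OPW(S)$. A distribution $g$ *identifies* this space if $H\mapsto Hg$ is injective on it. Following Kailath [6] and Bello [3], Pfander and Walnut [9] showed that a periodically weighted delta train identifies $OPW(S)$ whenever $S$ is compact and has area less than one.

In [10] they asked how few of the weights need be nonzero, and gave upper and lower bounds for the underlying finite problem. We determine how far the upper bound and the accompanying example can be improved, when the area stays bounded away from one.

### B. Gabor Matrices and Sparse Windows

Vectors in $\mathbf C^L$ are indexed by $\mathbf Z_L$, and $\|c\|_0$ counts the nonzero entries of $c$. Put $\omega=e^{2\pi i/L}$, $(Tc)_x=c_{x-1}$ and $(Mc)_x=\omega^xc_x$.

**Definition 1.** For $\Gamma\subseteq\mathbf Z_L^2$ with $1\le|\Gamma|\le L$, let $G_\Gamma(c)$ be the matrix with columns $M^pT^kc$, $(k,p)\in\Gamma$, and let

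$$\mu(\Gamma)=\min\{\|c\|_0:\ G_\Gamma(c)\text{ has full rank}\}.$$

The *distribution vector* $\tau$ of $\Gamma$ is given by $\tau_k=|\{p:(k,p)\in\Gamma\}|$.

Windows giving full rank exist by [7] for prime $L$ and by [8] for all $L$. The first of these results uses Chebotarëv's Theorem: for prime $L$, no minor of the Fourier matrix $(\omega^{px})$ vanishes (see [12]). The following bounds are from [10, Theorems 7 and 8], and we know of no later improvement.

**Theorem 2.** [10] We have $\mu(\Gamma)\ge\|\tau\|_\infty$, and for prime $L$ also $\mu(\Gamma)\le\|\tau\|_1-\|\tau\|_0+1$. For large $L$ there is a $\tau$ with $\|\tau\|_\infty=2$, and $\|\tau\|_1$ of order $\sqrt L$, such that $\mu(\Gamma)\ge3$ for every $\Gamma$ with this distribution vector.

### C. Extremal Support Sizes

Both the upper bound and the example in Theorem 2 hold for every choice of frequencies. They therefore lead to two different extremal problems.

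**Definition 3.** Let $\mu^+(\tau)$ and $\mu^-(\tau)$ be the largest and smallest values of $\mu(\Gamma)$ over all $\Gamma$ with distribution vector $\tau$. Set

$$\mu^\pm(L,N,b)=\max\{\mu^\pm(\tau):\ \|\tau\|_1\le N,\ \|\tau\|_\infty\le b\}.$$

Throughout, $0<\Delta<1$ is fixed, and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Delta$. Logarithms are natural. For $2\le N<L$ we write

$$R=\frac{\log L}{\log(L/N)}>1 .$$

**Theorem 4.** Let $2\le b\le N\le\Delta L$.

(1) If $L$ is prime, then $\mu^+(L,N,b)\asymp b+R$.

(2) For every $L$, $\ \mu^-(L,N,b)\asymp b\left(1+\dfrac{\log R}{\log b}\right)$.

When $b$ is fixed and $N$ is a power of $L$, we can usually give $\mu^+$ exactly.

**Theorem 5.** There is an absolute constant $\kappa\ge1$ such that, if $L$ is prime, $2\le b\le N$ and $bN<L$, then

$$\left\lfloor\frac{\log L}{\log(\kappa bL/N)}\right\rfloor\le\mu^+(L,N,b)-(b-1)\le\left\lfloor\frac{\log L}{\log(L/(bN))}\right\rfloor .$$

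In particular, fix $b\ge2$ and $0<\alpha<1$ with $1/(1-\alpha)\notin\mathbf Z$. Then for all large primes $L$,

$$\mu^+(L,\lfloor L^\alpha\rfloor,b)=b+\left\lfloor\frac{\alpha}{1-\alpha}\right\rfloor .$$

Thus the example of [10] is the first of a sequence of unit jumps, which occur when $N$ has order $L^{1/2},L^{2/3},L^{3/4},\dots$

Section II treats $\mu^+$. Section III treats $\mu^-$, and also shows that $\mu^-(\tau)$ is the typical value of $\mu(\Gamma)$ when $L$ is prime, $b$ is fixed and $N=o(L/\log\log L)$. Section IV returns to delta trains.

## II. Sparse Windows for Arbitrary Frequencies

### A. Universal Sets

A set $A\subseteq\mathbf Z_L$ is *$n$-universal* if it contains a translate of every set with at most $n$ elements. We use the following result of Alon, Bukh and Sudakov, who obtain $\kappa=72$ for large $L$.

**Theorem 6.** [1, Theorem 1.3(a)] There is an absolute constant $\kappa\ge1$ such that, for all $L$ and $n\ge1$, $\mathbf Z_L$ has an $n$-universal subset with at most $\kappa L^{1-1/n}$ elements.

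For $2\le b\le N<L$, define

$$n_b=\max\left\{1,\left\lfloor\frac{\log L}{\log(\kappa bL/N)}\right\rfloor\right\}.$$

There is an $n_b$-universal set $A_b$ with $b|A_b|\le N$. If $n_b=1$, a single point will do. Otherwise $L^{1/n_b}\ge\kappa bL/N$, and Theorem 6 applies. When $N\le\Delta L$ we have

$$n_b+1>\frac{R}{1+\log(\kappa b)/\log(1/\Delta)}\gtrsim\frac{R}{\log b}.\tag{1}$$

Our first obstruction comes from the commutativity of convolution. The same identity is known as the cross relation in blind channel identification [13].

**Lemma 7.** Let $A$ be $n$-universal, let $b\ge2$ and $b|A|\le L$, and put $\Gamma=A\times\{0,\dots,b-1\}$. Then $\mu(\Gamma)\ge b-1+n$.

*Proof:* Suppose that $G_\Gamma(c)$ has full rank, and let $V$ be the span of $c,Mc,\dots,M^{b-1}c$. The columns with time shift $k$ span $T^kV$. Hence $\dim V=b$, and the sum of the spaces $T^kV$, $k\in A$, is direct.

Every vector of $V$ is supported in $C=\operatorname{supp}c$, so $|C|\ge b$. Remove $b-2$ points from $C$ and call the remainder $C'$. Vanishing at the removed points imposes $b-2$ linear conditions, so there are linearly independent $u,v\in V$ supported in $C'$.

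If $|C'|\le n$, choose $y$ with $y+C'\subseteq A$. Then

$$\sum_{j\in C'}T^{y+j}(u_jv-v_ju)=T^y(u*v-v*u)=0.\tag{2}$$

Since the sum is direct, $u_jv=v_ju$ for all $j\in C'$, which contradicts the independence of $u$ and $v$. Therefore $|C|-(b-2)\ge n+1$. ∎

### B. Invertibility of Gabor Submatrices

We select rows by an allocation procedure, stated in the generality needed in Section III. Each row $x\in\mathbf Z_L$ has $a\ge1$ units to give out, and each time shift $k$ has an integer demand $d_k\ge0$. Let $j_1,j_2,\dots$ be elements of $\mathbf Z_L$.

In round $i$, every $k$ whose demand is not yet met asks row $k+j_i$ for one unit. The request is granted unless that row has no units left. Different time shifts ask different rows in any one round, so the procedure is well defined.

**Lemma 8.** Let $D\ge2$ and $s\ge1$ be integers, and let $0<\theta<1$. Suppose that all $d_k\le D$ and that $\sum_kd_k\le a\theta L$. If the $j_i$ are independent and uniformly distributed, then the probability that a given demand is unmet after $D-1+s$ rounds is at most

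$$\min\left\{(D\theta)^s,\ (1-\sqrt\theta)^{-D}\theta^{s/2}\right\}.\tag{3}$$

*Proof:* At most $\theta L$ rows are ever exhausted. Given the earlier rounds, $k$ is therefore refused in any round with probability at most $\theta$. It is never refused in the first round.

If the demand of $k$ is unmet at the end, then $k$ was refused in at least $s$ of the last $D+s-2$ rounds. This has probability at most $\binom{D+s-2}{s}\theta^s$. The binomial coefficient counts multisets of size $s$ from $D-1$ symbols, so it is at most $D^s$. It is also the coefficient of $z^s$ in $(1-z)^{-(D-1)}$, and hence is at most $z^{-s}(1-z)^{-D}$ for $0<z<1$. Take $z=\sqrt\theta$. ∎

The next lemma is the monomial argument of Lawrence, Pfander and Walnut [7], with the variables taken in the order $c_{j_1},c_{j_2},\dots$ The gain over [10] comes from choosing this order at random.

**Lemma 9.** Let $L$ be prime. If the procedure with $a=1$ and $d_k=\tau_k$ meets all demands in $m$ rounds, then $\mu^+(\tau)\le m$.

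*Proof:* Nothing is granted in a round that repeats an earlier $j_i$, so we may assume that $j_1,\dots,j_m$ are distinct. Let $X_k$ be the set of rows granted to $k$, and let $X=\bigcup_kX_k$.

Let $\Gamma$ have distribution vector $\tau$, and put $F_k=\{p:(k,p)\in\Gamma\}$. By Laplace expansion, the minor of $G_\Gamma(c)$ on the rows $X$ is

$$\sum_{(Y_k)}\pm\prod_k\Big(\det(\omega^{px})_{x\in Y_k,\,p\in F_k}\prod_{x\in Y_k}c_{x-k}\Big),$$

where $(Y_k)$ runs over the partitions of $X$ with $|Y_k|=\tau_k$. By Chebotarëv's Theorem, each term is a nonzero multiple of a monomial. We claim that the monomial of $(X_k)$ comes from no other partition.

Suppose that $(Y_k)$ gives the same monomial, and set

$$K_i=\{k:k+j_i\in X_k\},\qquad K_i'=\{k:k+j_i\in Y_k\}.$$

Both $|K_i|$ and $|K_i'|$ equal the exponent of $c_{j_i}$. Assume inductively that $K_l=K_l'$ for $l<i$. Then every row granted to a time shift $k'$ before round $i$ lies in $Y_{k'}$.

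Let $k\in K_i'$. The row $k+j_i$ was not granted earlier to $k$, because the $j_l$ are distinct. It was not granted earlier to another time shift, because the sets $Y_{k'}$ are disjoint. Also, $k$ held fewer than $|Y_k|=\tau_k$ rows before round $i$. Hence $k$ receives this row in round $i$, that is, $k\in K_i$. Comparing cardinalities gives $K_i'=K_i$, and the claim follows.

The minor therefore remains a nonzero polynomial when all variables other than $c_{j_1},\dots,c_{j_m}$ are set to zero. ∎

*Proof of Theorem 5:* The lower bound is Lemma 7 with $A=A_b$. For the upper bound, let $s=\lfloor\log L/\log(L/(bN))\rfloor\ge1$. Then $(bN/L)^{s+1}<1/L$, and so $N(bN/L)^s<1$.

Given $\tau$ with $\|\tau\|_1\le N$ and $\|\tau\|_\infty\le b$, apply Lemma 8 with $a=1$, $d_k=\tau_k$, $D=b$ and $\theta=N/L$. At most $N$ demands are positive, so the expected number of unmet demands after $b-1+s$ rounds is less than one. Some choice of the $j_i$ meets all demands, and Lemma 9 applies.

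For $N=\lfloor L^\alpha\rfloor$, both quotients in the theorem tend to $1/(1-\alpha)$. This gives the last assertion. ∎

*Proof of Theorem 4(1):* Theorem 2 gives $\mu^+(L,N,b)\ge b$. Lemma 7 and (1) give

$$\mu^+(L,N,b)\ge\mu^+(L,N,2)\ge n_2+1\gtrsim R.$$

For the upper bound, use Lemma 8 with the same $a,d_k,D,\theta$ as above. Define $\gamma>0$ by $\Delta^\gamma=1-\sqrt\Delta$, and take $s=\lceil2R+2\gamma b\rceil$. Since $\theta^\gamma\le1-\sqrt\theta$, the second expression in (3) is at most $\theta^R=1/L$. The expected number of unmet demands is again less than one, and Lemma 9 gives $\mu^+(\tau)\le b-1+s\lesssim b+R$. ∎

**Remark.** Primality cannot be dropped. Suppose that $b$ divides $L$, and let $\Gamma=A_b\times\{0,L/b,\dots,(b-1)L/b\}$. The corresponding space $V$ is spanned by the restrictions of $c$ to the $b$ residue classes modulo $b$. Full rank requires these restrictions to be nonzero, and by (2) any two of them must together have more than $n_b$ nonzero entries. Thus $\mu(\Gamma)\ge b(n_b+1)/2$. For fixed $b$ and $N=\lfloor L^\alpha\rfloor$, this is at least $bR/2-o(1)$.

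## III. Sparse Windows for Favorable Frequencies

### A. A Matching Criterion

When the frequencies may be chosen, the only obstruction to full rank is a shortage of nonzero rows. For $E\subseteq\mathbf Z_L$, write $\tau(E)=\sum_{k\in E}\tau_k$.

**Theorem 10.** Let $1\le N=\|\tau\|_1\le L$.

(1) $\mu^-(\tau)$ is the least size of a set $C\subseteq\mathbf Z_L$ such that

$$|E+C|\ge\tau(E)\quad\text{for all }E\subseteq\mathbf Z_L.\tag{4}$$

(2) If $L$ is prime, then among the sets $\Gamma$ with distribution vector $\tau$, the proportion with $\mu(\Gamma)=\mu^-(\tau)$ is at least $1-N(\mu^-(\tau)-1)/L$.

*Proof:* (1) If $C=\operatorname{supp}c$, the $\tau(E)$ columns with time shift in $E$ are supported in $E+C$. Full rank therefore implies (4).

Conversely, assume (4) and take $c=\mathbf 1_C$. List the time shifts as $k_1,\dots,k_N$, with $k$ repeated $\tau_k$ times. Hall's Theorem [5] provides distinct rows $x_i\in k_i+C$. On these rows, the columns $M^{p_i}T^{k_i}c$ have determinant

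$$f(p_1,\dots,p_N)=\sum_\sigma\operatorname{sgn}(\sigma)\,\omega^{p_1x_{\sigma(1)}+\dots+p_Nx_{\sigma(N)}},$$

where $\sigma$ runs over the permutations with $x_{\sigma(i)}\in k_i+C$ for all $i$. This is a nonempty signed sum of distinct characters of $\mathbf Z_L^N$, so $f(p)\ne0$ for some $p$. For this $p$, the pairs $(k_i,p_i)$ are distinct and form a set $\Gamma$ for which $G_\Gamma(c)$ has full rank.

(2) Take $C$ of the least size $m=\mu^-(\tau)$. In each variable, $f$ involves at most $m$ characters. Any nonzero function with this property is nonzero at $(L-m+1)^N$ or more points, by the usual Schwartz-Zippel induction. Indeed, expand it in the characters of the last variable. Some coefficient is nonzero at $(L-m+1)^{N-1}$ or more points. At each of them, Chebotarëv's Theorem allows at most $m-1$ zeros in the last variable.

Every $\Gamma$ corresponds to the same number $\prod_k\tau_k!$ of vectors $p$. The proportion in question is therefore at least $(1-(m-1)/L)^N\ge1-N(m-1)/L$. ∎

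### B. Iterated Sumsets

To violate (4), we place a translate of the $h$-fold sumset $hC$ in the support of $\tau$. Here $0C=\{0\}$. The case $b=2$, $h=1$ of the next lemma is the mechanism behind the example in [10].

**Lemma 11.** Let $b\ge2$, $h\ge0$ and $m=(b-1)(h+1)$. If $A$ is $\binom{m+h-1}{h}$-universal and $b|A|\le L$, then $\mu^-(b\mathbf 1_A)>m$.

*Proof:* Let $C=\{j_1,\dots,j_r\}$ with $1\le r\le m$. We need the inequality

$$(h+1)\,|(h+1)C|\le(h+r)\,|hC|.\tag{5}$$

It follows from Macaulay's Theorem as applied to sumsets by Eliahou and Mazumdar [4], and we include a direct proof.

For each element of $hC$, choose the lexicographically least vector $\xi\in\mathbf Z_{\ge0}^r$ with $\sum\xi_i=h$ that represents it as $\sum\xi_ij_i$. Let $O_h$ be the set of chosen vectors. If $\zeta\in O_{h+1}$ and $\zeta_i>0$, then $\zeta-e_i\in O_h$, since adding $e_i$ preserves lexicographic order. Consequently

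$$\sum_{\zeta\in O_{h+1}}\sum_i\zeta_i\le\sum_{\xi\in O_h}\sum_i(\xi_i+1),$$

which is (5).

Since $|hC|\le\binom{m+h-1}{h}$, some translate $E$ of $hC$ lies in $A$. As $h+m<b(h+1)$, (5) gives $|E+C|<b|E|$. Thus $C$ fails (4) for $\tau=b\mathbf 1_A$. ∎

### C. Expansion by Few Translates

The main step of the upper bound is to find a few translations that expand all subsets of a given sparse set at once. We attach a weight to each point, and add weights when translates of two points collide. A suitable choice of translations keeps all weights below $R$, so that no weight can grow by a large factor many times. The argument is related in spirit to the repeated squaring in the analysis of balanced allocations [2], and to the union-by-size argument for disjoint sets.

**Lemma 12.** Let $2\le N<L$ and $m\in\mathbf N$, and let $U\subseteq\mathbf Z_L$ satisfy $|U|\le N/m^2$. There is a set $C$ with $|C|\le m$ such that, for all $E\subseteq U$ and all real $q>1$,

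$$|E+C|\ge\frac{m-q\log R}{1+\log R/\log q}\,|E|.$$

*Proof:* We may assume that $U\ne\emptyset$. We construct $j_1,\dots,j_m$, not necessarily distinct, and weights $w_1,\dots,w_m$ that vanish outside $U$. Start with $j_1=0$ and $w_1=\mathbf 1_U$. Once $j_i$ is chosen, define for $k\in U$

$$w_i(k)=w_{i-1}(k)+\max_{l<i,\ \pm}w_{i-1}\big(k\pm(j_i-j_l)\big).\tag{6}$$

We first choose the $j_i$ so that $w_m\le R$. Put $\lambda=L/N$ and $\phi_i=\mathbf 1_U\lambda^{w_i}$, and let $\Phi_i$ be the mean of $\phi_i$ over $\mathbf Z_L$. Then $\Phi_1=|U|/N\le m^{-2}$. By (6),

$$\phi_i(k)\le\phi_{i-1}(k)\Big(1+\sum_{l<i,\ \pm}\phi_{i-1}\big(k\pm(j_i-j_l)\big)\Big).$$

Averaging over $k$ and over all possible $j_i$, we find a choice of $j_i$ with

$$\Phi_i\le\Phi_{i-1}\big(1+2(i-1)\Phi_{i-1}\big).$$

For this choice $1/\Phi_i\ge1/\Phi_{i-1}-2(i-1)$. Summing over $i$ gives $1/\Phi_m\ge m^2-m(m-1)\ge1$. Hence $\phi_m(k)\le L=\lambda^R$, and $w_m(k)\le R$ for every $k$.

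Now let $C=\{j_1,\dots,j_m\}$. For $k\in U$, put $r_1(k)=1$ and $r_i(k)=w_i(k)/w_{i-1}(k)$ for $i\ge2$. Then

$$r_i(k)\ge1,\qquad\prod_{i=1}^mr_i(k)\le R.\tag{7}$$

Suppose that $k,k'\in U$ and $k+j_i=k'+j_l$ with $l<i$. By (6), both $w_i(k)$ and $w_i(k')$ are at least $w_{i-1}(k)+w_{i-1}(k')$. This holds also if $k=k'$. Therefore

$$\frac1{r_i(k)}+\frac1{r_i(k')}\le1.\tag{8}$$

Call a pair $(k,i)\in U\times\{1,\dots,m\}$ *good* if $r_i(k)\le q/(q-1)$. Since $\log(q/(q-1))\ge1/q$, (7) shows that every $k\in U$ belongs to at least $m-q\log R$ good pairs.

On the other hand, fix $x\in U+C$. Let $l$ be the least index for which $k'=x-j_l$ lies in $U$. Every good pair $(k,i)$ with $k+j_i=x$ has $i\ge l$ and is determined by $i$. If $i>l$, then (8) forces $r_i(k')\ge q$. By (7), applied to the single point $k'$, this happens for at most $\log R/\log q$ indices $i$. So at most $1+\log R/\log q$ good pairs satisfy $k+j_i=x$.

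The map $(k,i)\mapsto k+j_i$ sends the good pairs with $k\in E$ into $E+C$. Comparing the two counts proves the lemma. ∎

*Proof of Theorem 4(2):* For the lower bound, let $h\ge0$ be the largest integer with $(6b)^h\le n_b$. The binomial coefficient in Lemma 11 equals $1$ if $h=0$. Otherwise it is at most $(eb(h+1)/h)^h\le(6b)^h$. The lemma therefore applies to $A_b$ and gives

$$\mu^-(b\mathbf 1_{A_b})>(b-1)(h+1).$$

By (1), $(6b)^{h+1}\ge n_b+1\gtrsim R/\log b$. Taking logarithms gives $\log R\lesssim(h+1)\log b$. Hence $h+1\gtrsim1+\log R/\log b$, as required.

For the upper bound, let $\|\tau\|_1\le N$ and $\|\tau\|_\infty\le b$. We first serve most time shifts with room to spare, and then apply Lemma 12 to the rest. Fix an integer $a$, depending only on $\Delta$, with $1+1/a\le\Delta^{-1/2}$. Put

$$D=(a+1)b,\qquad m=\left\lceil D\Big(1+\frac{2\log R}{\log b}\Big)+\sqrt b\,\log R\right\rceil .$$

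Since $\log b\le\sqrt b$, we have $m\lesssim b(1+\log R/\log b)$.

Run the allocation procedure with $a$ units in each row and demands $d_k=(a+1)\tau_k$. Lemma 8 applies with $\theta=\sqrt\Delta$. The second expression in (3) is at most $m^{-2}$ for some $s\lesssim D+\log m\lesssim m$. Hence, for some choice of the $j_i$, the set $U$ of time shifts with unmet demand after $D-1+s$ rounds has $|U|\le N/m^2$.

Let $C_0$ be the set of these $j_i$. If $E$ is disjoint from $U$, its members have received $(a+1)\tau(E)$ units, all from rows in $E+C_0$. Thus

$$\tau(E)\le\frac a{a+1}|E+C_0|\qquad(E\cap U=\emptyset).$$

Lemma 12 with $q=\sqrt b$ gives a set $C_1$ with $|C_1|\le m$ and $|E+C_1|\ge D|E|$ for all $E\subseteq U$. Thus

$$\tau(E)\le b|E|\le\frac1{a+1}|E+C_1|\qquad(E\subseteq U).$$

For arbitrary $E$, apply these inequalities to $E\setminus U$ and $E\cap U$ and add them. It follows that $C=C_0\cup C_1$ satisfies (4). By Theorem 10, $\mu^-(\tau)\le|C|\lesssim m$. ∎

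**Remark.** (a) Let $b$ be fixed, let $L\to\infty$ through primes, and let $N=o(L/\log\log L)$. By Theorems 4(2) and 10(2), for every $\tau$ with $\|\tau\|_1\le N$ and $\|\tau\|_\infty\le b$, a proportion $1-o(1)$ of the corresponding sets $\Gamma$ satisfy $\mu(\Gamma)=\mu^-(\tau)$. The proof shows that a single window with entries $0$ and $1$ serves this proportion of them.

(b) The hypothesis $\Delta<1$ is needed for the order $\log\log L$. For large $L$, take an $n$-universal set $A$ with $|A|\le L/2$ and $n$ of order $\log L$. Choose $\tau$ vanishing on $A$, with $\|\tau\|_\infty=2$ and $\|\tau\|_1=L$. If $|C|\le n$, then $x-C\subseteq A$ for some $x$. This $x$ is not in $\operatorname{supp}\tau+C$, so (4) fails and $\mu^-(\tau)>n$. We have not determined the order of $\mu^+(L,L,2)$.

## IV. Implications for Operator Sampling

Represent the elements of $\Gamma$ by integers $0\le k,p<L$, extend $c$ periodically, and set

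$$S_\Gamma=\frac1{\sqrt L}\bigcup_{(k,p)\in\Gamma}\big([0,1]^2+(k,p)\big),\qquad g_c=\sum_{n\in\mathbf Z}c_n\,\delta_{n/\sqrt L}.$$

The set $S_\Gamma$ has area $|\Gamma|/L$, and its vertical sections over the $k$th open time cell have length $\tau_k/\sqrt L$. In the terminology of [11], its *bandwidth* is $B=\|\tau\|_\infty/\sqrt L$, and the *sampling rate* of $g_c$ is $\|c\|_0/\sqrt L$.

The Zak transform turns the map $H\mapsto Hg_c$ on $OPW(S_\Gamma)$ into pointwise multiplication by $G_\Gamma(c)$, up to normalization and unimodular factors (see [10, Section I-C] and [11]). Hence $g_c$ identifies $OPW(S_\Gamma)$ exactly when $G_\Gamma(c)$ has full rank.

**Theorem 13.** Let $0<\Delta<1$, and let $L$ be a sufficiently large prime.

(1) For every $S_\Gamma$ of area at most $\Delta$ and bandwidth $B$, some $g_c$ with sampling rate $\lesssim B+(\log L)/\sqrt L$ identifies $OPW(S_\Gamma)$.

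(2) There are sets $S_\Gamma$ and $S_{\Gamma'}$ of area at most $\Delta$ and bandwidth $B=2/\sqrt L$, whose vertical sections have equal lengths almost everywhere, with the following property. Among identifiers of the form $g_c$, $c\in\mathbf C^L$, the least sampling rate is $\asymp B\log L$ for $OPW(S_\Gamma)$ and $\asymp B\log\log L$ for $OPW(S_{\Gamma'})$.

*Proof:* Take $N=\lfloor\Delta L\rfloor$, so that $R\asymp\log L$. Part (1) is Theorem 4(1) with $b=\max\{2,\|\tau\|_\infty\}$.

For $b=2$, both lower bounds in Theorem 4 were obtained from the same vector $\tau=2\cdot\mathbf 1_{A_2}$. Together with the upper bounds, this gives $\mu^+(\tau)\asymp\log L$ and $\mu^-(\tau)\asymp\log\log L$. Choose $\Gamma$ and $\Gamma'$ attaining these two values. ∎

In particular, no estimate in terms of $\tau$ alone can determine $\mu(\Gamma)$ to within a constant factor.
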